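# AN ELEMENTARY PROOF, AND A CORRECTION, OF THE LAW OF THE LOGARITHM FOR KERNEL QUANTILE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Xiang (1994) stated a law of the logarithm for two kernel estimators of a continuous, positive quantile density under random right censorship. We show that this statement is false in general, because a random term is missing from the centering. Under the original assumptions on the distributions, kernel and bandwidths, we prove the law with that term restored. The original conclusion follows under a further condition, which is necessary up to a factor $(\log\log n)^{1/2}$ and holds whenever the quantile density is Lipschitz of order $\frac12$. The proof is short and uses no Gaussian approximation, Bahadur representation or earlier law of the logarithm.

*AMS subject classifications.* Primary 60F15; secondary 62G05, 62G30.

*Key words and phrases.* Quantile density, Kaplan–Meier estimator, law of the logarithm, weighted empirical process.

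## 1. Introduction

Consider an i.i.d. sequence $X_1,X_2,\dots$ with continuous distribution function $F$. Suppose for the moment that $F$ has a density $f$, continuous and positive near a compact interval $I$. Let $f_n$ be the kernel density estimator built from a compactly supported kernel $K$ of bounded variation. For bandwidths $h_n$ as in (1.9) below, Stute (1982b) found the exact size of its fluctuations:

$$
\lim_{n\to\infty}\sqrt{\frac{nh_n}{\log h_n^{-1}}}\,\sup_{x\in I}\frac{|f_n(x)-Ef_n(x)|}{\sqrt{f(x)}}=\Big(2\int K^2\Big)^{1/2}\quad\text{a.s.}\tag{1.1}
$$

Our subject is the counterpart of (1.1) for the quantile density $q=Q'$, where $Q(t)=\inf\{x:F(x)\ge t\}$, when the data are censored. The censoring times $Y_i$ are i.i.d. with distribution function $G$ and are independent of the $X_i$. One observes $T_i=\min(X_i,Y_i)$ and $\delta_i=1\{X_i\le Y_i\}$. Put $H=1-(1-F)(1-G)$ and $T_H=\inf\{x:H(x)=1\}$. In terms of the ordered observations $T_{(j)}$ and their indicators $\delta_{(j)}$, the Kaplan–Meier estimator is

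$$
\widehat F_n(x)=1-\prod_{T_{(j)}\le x}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{(j)}},\qquad x<T_{(n)},\tag{1.2}
$$

with $\widehat F_n(x)=1$ for $x\ge T_{(n)}$. Denote its quantile function by $\widehat F_n^{-1}$. Building on Parzen (1979), Yang (1985) and Padgett (1986), Xiang (1994) studied the estimators

$$
\widehat q_n^{\,*}(t)=-\frac1{h_n^2}\int_0^1\widehat F_n^{-1}(y)\,K'\Big(\frac{y-t}{h_n}\Big)dy,\tag{1.3}
$$

$$
\widehat q_n(t)=-\frac1{h_n^2}\int x\,K'\Big(\frac{\widehat F_n(x)-t}{h_n}\Big)d\widehat F_n(x),\tag{1.4}
$$

and centered them at

$$
\bar q_n(t)=-\frac1{h_n^2}\int_0^1Q(y)\,K'\Big(\frac{y-t}{h_n}\Big)dy.\tag{1.5}
$$

Let $\widetilde q_n$ stand for either estimator, and set $w(t)=1-G(Q(t))$. Fix $J=[c,d]$ with $c<d$, and $\varepsilon>0$ with $J_\varepsilon=[c-\varepsilon,d+\varepsilon]\subset(0,F(T_H))$. The main theorem of Xiang (1994), Theorem 2.2 there, asserts that almost surely

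$$
\lim_{n\to\infty}\sqrt{\frac{nh_n}{\log h_n^{-1}}}\,\sup_{t\in J}\frac{\sqrt{w(t)}}{q(t)}\,\big|\widetilde q_n(t)-\bar q_n(t)\big|=\Big(2\int K^2\Big)^{1/2}.\tag{1.6}
$$

We work under the following assumptions:

$$
q\text{ is continuous and positive on }J_\varepsilon,\qquad w\text{ is continuous on }J_\varepsilon;\tag{1.7}
$$

$$
K\not\equiv0,\qquad K=0\text{ outside }[-1,1],\qquad K'\text{ exists and is Lipschitz on }\mathbb R;\tag{1.8}
$$

$$
h_n\downarrow0,\qquad nh_n\uparrow\infty,\qquad\frac{\log h_n^{-1}}{nh_n}\to0,\qquad\frac{\log h_n^{-1}}{\log\log n}\to\infty;\tag{1.9}
$$

$$
\frac{\log\log n}{(nh_n^3\log h_n^{-1})^{1/2}}\to0.\tag{1.10}
$$

All of them are contained in Xiang's hypotheses. That paper also imposes symmetry and moment conditions on $K$ and a Lipschitz condition of order $\frac12$ on $G$, which we do not need.

**Under these hypotheses, including the additional ones, (1.6) can fail.** Theorem 3.1 gives an uncensored example in which the normalized supremum tends to infinity in probability. The statement therefore has to be corrected. Theorem 2.2 below does this in two ways, for both estimators.

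- Under (1.7)–(1.10) alone, (1.6) holds once the centering $\bar q_n(t)$ is replaced by $\bar q_n(t)-\{\widehat F_n(Q(t))-t\}\,\bar q_n'(t)$.
- Under a growth condition on $\bar q_n'$, (1.6) holds as printed. The condition is satisfied when $q$ is Lipschitz of order $\frac12$, and no smaller order suffices.

Earlier proofs of results of this kind rest on deep theorems. Xiang's argument uses the strong embedding of Major and Rejtő (1988), the law of the iterated logarithm of Földes and Rejtő (1981), and a Brownian bridge version of (1.1), for whose proof the reader is referred to Stute's method. For uncensored data with a continuously differentiable density, Franguridi (2022) combines the Bahadur–Kiefer expansion with the version of (1.1) due to Giné and Guillou (2002). Related functional laws were obtained by Deheuvels and Mason (1992) and Viallon (2007) for quantile increments, by Deheuvels and Einmahl (2000) for Kaplan–Meier increments, and by Mason (2004) for local empirical processes. Mason avoids strong embeddings, but uses Talagrand's inequality, Zaitsev's Gaussian approximation and functional large deviations.

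We use none of these results. We reduce the estimators to sums of bounded i.i.d. variables and treat those sums directly. The constant comes from one expansion of a moment generating function, which gives both the upper and the lower bound. Uniformity in $t$ comes from an oscillation bound whose constant is irrelevant, so no chaining or entropy argument is needed.

The individual devices are known. Diehl and Stute (1988) reduced Kaplan–Meier density estimators to kernel sums over the uncensored observations. Our weights are the usual inverse censoring probabilities [see Satten and Datta (2001)], and linearizing the logarithm of (1.2) goes back to Breslow and Crowley (1974). Blocking for the upper bound and Poissonization for the lower bound follow the scheme of Stute (1982a) and Deheuvels and Mason (1992). Inequality (2.6) is Cramér's tilting argument written pointwise.

Throughout, $h=h_n$, $L=L_n=\log h_n^{-1}$, $\kappa=(\int K^2)^{1/2}$ and

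$$
a_n=\Big(\frac{L}{nh}\Big)^{1/2},\qquad b_n=\Big(\frac{\log\log n}{n}\Big)^{1/2},\qquad r_n=nha_n.
$$

Thus $a_nr_n=nha_n^2=L$. Conditions (1.9) and (1.10) give

$$
a_n\to0,\qquad b_n=o(a_n),\qquad (b_n/h)^2=o(a_n).\tag{1.11}
$$

In particular, $b_n=o(h)$ and $1/(nh^2)=o(a_n)$. Estimates are for large $n$, and all $O$ and $o$ terms are uniform in $t\in J$.

Section 2 contains the corrected theorem and its proof. Section 3 gives the counterexample and shows that the growth condition is close to necessary.

## 2. Main results

The proof uses four classical facts.

1. *Doob's inequality.* A nonnegative submartingale satisfies $P(\max_{n\le m}\xi_n>x)\le E\xi_m/x$ for $x>0$.
2. *Lévy's inequality.* Partial sums of independent symmetric variables satisfy $P(\max_{j\le m}|S_j|>x)\le2P(|S_m|>x)$.
3. *Symmetrization* [van der Vaart and Wellner (1996), Lemma 2.3.1]. For i.i.d. bounded right-continuous processes $\xi_i(u)$, independent fair signs $\sigma_i$ and convex nondecreasing $\Phi$,
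$$E\Phi\Big(\sup_u\Big|\sum_{i\le m}(\xi_i(u)-E\xi_i(u))\Big|\Big)\le E\Phi\Big(2\sup_u\Big|\sum_{i\le m}\sigma_i\xi_i(u)\Big|\Big).$$
4. *The Chung–Smirnov law* [Chung (1949)]. The empirical distribution function of $n$ i.i.d. variables differs from the true one by $O(b_n)$, uniformly and almost surely.

Let $x_0=Q(c-\varepsilon)$ and $x_1=Q(d+\varepsilon)$. Since $F(x_1)<F(T_H)$, we have $H(x_1)<1$, so $w$ is bounded away from zero on $J_\varepsilon$. By continuity of $F$, the variables $U_i=F(X_i)$ are uniform, and almost surely $X_i=Q(U_i)$ and $P(\delta_i=1\mid U_i)=w(U_i)$. Define the bounded weights

$$
W_i=\delta_i/w(U_i)\quad\text{if }U_i\in J_\varepsilon,\qquad W_i=0\quad\text{otherwise}.
$$

For bounded measurable $g$ vanishing outside $J_\varepsilon$,

$$
EW_1g(U_1)=\int g,\qquad EW_1^2g^2(U_1)=\int \frac{g^2}{w}.\tag{2.1}
$$

Hence

$$
Z_n(g)=\sum_{i\le n}W_ig(U_i)-n\int g
$$

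is a sum of centered i.i.d. variables. Put $M_n(u)=Z_n(1_{[c-\varepsilon,u]})$ for $u\in J_\varepsilon$. If $g$ is also continuously differentiable on $\mathbb R$, integration by parts and $\int g'=0$ give

$$
Z_n(g)=-\int g'(u)\{M_n(u)-M_n(t)\}\,du,\qquad t\in J.\tag{2.2}
$$

Finally, let $g_{n,t}(u)=\kappa^{-1}\sqrt{w(t)}\,K((u-t)/h_n)$.

**LEMMA 2.1.** *Under (1.7)–(1.9), almost surely,*

$$
\sup\{|M_n(u)-M_n(t)|:\ t\in J,\ |u-t|\le2h_n\}=O(r_n)\tag{2.3}
$$

*and*

$$
\lim_{n\to\infty}r_n^{-1}\sup_{t\in J}|Z_n(g_{n,t})|=\sqrt2.\tag{2.4}
$$

PROOF. For fixed real $\lambda$, the variable $V=\lambda a_nW_1g_{n,t}(U_1)$ is bounded by a constant times $a_n\to0$. So (2.1) and the continuity of $w$ yield

$$
nE(e^V-1-V)=\big(\tfrac12+o(1)\big)\,nEV^2=\big(\tfrac12\lambda^2+o(1)\big)L_n.\tag{2.5}
$$

Let $n_k=\lceil e^{\sqrt k}\rceil$. Since $\log\log n_k\ge\frac12\log k$, the last condition in (1.9) gives $\sum_kh_{n_k}^\eta<\infty$ for every $\eta>0$. In the first two steps we write $m=n_k$. For $n_{k-1}<n\le m$, monotonicity gives $1\le h_n/h_m\le m/n\to1$, and hence $r_n/r_m\to1$.

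*Step 1: proof of (2.3).* Fix $s\in J$, and let

$$
B=[s-4h_m,s+4h_m],\qquad\Omega_n=\sup_u|Z_n(1_{B\cap(-\infty,u]})|.
$$

Then $\Omega_n$ is a submartingale in $n$. Given the data, the sums $\sum_{i\le m}\sigma_iW_i1\{U_i\in B,\ U_i\le u\}$ are, as $u$ increases, partial sums of independent symmetric variables. Symmetrization and Lévy's inequality therefore give

$$
\begin{aligned}
Ee^{a_m\Omega_m}&\le2E\exp\Big(2a_m\Big|\sum_{i\le m}\sigma_iW_i1_B(U_i)\Big|\Big)\\
&\le4\big[E\cosh\big(2a_mW_11_B(U_1)\big)\big]^m\le4(1+Ca_m^2h_m)^m\le4e^{CL_m},
\end{aligned}
$$

with $C$ independent of $s$ and $m$. By Doob's inequality,

$$
P\Big(\max_{n\le m}\Omega_n>(C+2)r_m\Big)\le4h_m^2.
$$

Let $s$ range over $O(1/h_m)$ points that come within $h_m$ of every point of $J$. The probabilities add up to $O(h_m)$, which is summable in $k$. For $n_{k-1}<n\le m$, each pair $t,u$ in (2.3) lies in one of the intervals $B$, and then $|M_n(u)-M_n(t)|\le2\Omega_n$. The Borel–Cantelli lemma gives (2.3).

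*Step 2: the upper bound in (2.4).* Fix $\lambda>\sqrt2$. Since $Ee^{V-EV}\le\exp E(e^V-1-V)$, (2.5) shows that

$$
E\exp\{\pm\lambda a_mZ_m(g_{m,s})\}\le e^{(\lambda^2/2+o(1))L_m}
$$

uniformly in $s\in J$. By Doob's inequality,

$$
P\Big(\max_{n\le m}|Z_n(g_{m,s})|>\lambda r_m\Big)\le h_m^{\lambda^2/2+o(1)}.
$$

Now let $s$ range over $O(L_m/h_m)$ points that come within $h_m/L_m$ of every point of $J$. The probabilities add up to at most $h_m^{\lambda^2/2-1+o(1)}$, which is summable in $k$. So almost surely none of these events occurs for large $k$.

Given $n_{k-1}<n\le m$ and $t\in J$, take the nearest such point $s$ and put $g=g_{n,t}-g_{m,s}$. This function vanishes outside $[t-2h_n,t+2h_n]$. Moreover $\sup|g'|=o(1/h_n)$, because $h_n/h_m\to1$, $t-s=o(h_n)$, and $w$ and $K'$ are uniformly continuous. By (2.2) and (2.3), $Z_n(g)=o(r_n)$. The upper limit in (2.4) is thus at most $\lambda$. Let $\lambda\downarrow\sqrt2$.

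*Step 3: the lower bound in (2.4).* Let $t_j$ run through the points $c+2jh$, $j=0,1,\dots$, that lie in $J$. There are at least $(d-c)/(2h)$ of them. Let $N$ be Poisson with mean $n$, independent of the data, and put

$$
S_j=r_n^{-1}\Big(\sum_{i\le N}W_ig_{n,t_j}(U_i)-n\int g_{n,t_j}\Big).
$$

The $S_j$ depend on disjoint parts of a Poisson sample, so they are independent. Also $\log Ee^{\lambda LS_j}$ is exactly the left side of (2.5), with $t=t_j$.

Fix $0<\lambda<\sqrt2$, and take $\beta>0$ so small that $\gamma=\lambda^2/2+\lambda\beta<1$. For every real $x$,

$$
e^{\lambda Lx}\le e^{\lambda(\lambda+\beta)L}\,1\{x>\lambda-\beta\}+e^{(\lambda-\beta)L(x+\beta)}+e^{(\lambda+\beta)L(x-\beta)}.\tag{2.6}
$$

Indeed, the three terms dominate the left side when $|x-\lambda|<\beta$, $x\le\lambda-\beta$ and $x\ge\lambda+\beta$, respectively.

Put $x=S_j$ and take expectations. By (2.5), the left side has mean $e^{(\lambda^2/2+o(1))L}$. Each of the last two terms has mean $e^{((\lambda^2-\beta^2)/2+o(1))L}$, which is negligible in comparison. Hence $P(S_j>\lambda-\beta)\ge h^{\gamma+o(1)}$, uniformly in $j$. By independence and the last condition in (1.9),

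$$
P\Big(\max_jS_j\le\lambda-\beta\Big)\le\exp\big(-h^{\gamma-1+o(1)}\big)\le n^{-2}.
$$

Since $P(N=n)\ge1/(e\sqrt n)$, conditioning on $N=n$ gives

$$
P\Big(\max_jZ_n(g_{n,t_j})\le(\lambda-\beta)r_n\Big)\le e\,n^{-3/2}.
$$

Apply the Borel–Cantelli lemma, then let $\beta\downarrow0$ and $\lambda\uparrow\sqrt2$. $\square$

To state the theorem, define

$$
D_n(t)=\widehat F_n(Q(t))-t,\qquad\rho_n=\Big(\frac{h_n}{\log h_n^{-1}}\Big)^{1/2}\sup_{t\in J}|\bar q_n'(t)|.
$$

**THEOREM 2.2.** *Let $F$ be continuous, let $J_\varepsilon\subset(0,F(T_H))$, and assume (1.7)–(1.10). Let $\widetilde q_n$ be either $\widehat q_n^{\,*}$ or $\widehat q_n$.*

(i) *Almost surely,*

$$
\lim_{n\to\infty}\sqrt{\frac{nh_n}{\log h_n^{-1}}}\,\sup_{t\in J}\frac{\sqrt{w(t)}}{q(t)}\,\big|\widetilde q_n(t)-\bar q_n(t)+D_n(t)\bar q_n'(t)\big|=\Big(2\int K^2\Big)^{1/2}.\tag{2.7}
$$

(ii) *If in addition $\rho_n\sqrt{\log\log n}\to0$, then (1.6) holds almost surely. This condition is satisfied whenever $q$ is Lipschitz of order $\frac12$ on $J_\varepsilon$.*

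The next lemma links $\widehat F_n$ to the weights $W_i$. Its first assertion is known from Földes and Rejtő (1981), but the order of magnitude, which is all we need, has a short proof.

**LEMMA 2.3.** *In the setting of Theorem 2.2, almost surely,*

$$
\sup_{x\le x_1}|\widehat F_n(x)-F(x)|=O(b_n),\tag{2.8}
$$

*and the jump of $\widehat F_n$ at an uncensored $X_i\in(x_0,x_1]$ is $(1+O(b_n))W_i/n$, uniformly in $i\le n$. There are no other jumps in $(x_0,x_1]$ for large $n$.*

PROOF. Let $H_n$ be the empirical distribution function of the $T_i$. Let $H_n^u(x)=n^{-1}\sum_{i\le n}\delta_i1\{T_i\le x\}$, whose mean $H^u$ satisfies $dH^u=(1-G)\,dF$. By the Chung–Smirnov law, $H_n-H$ and $H_n^u-H^u$ are uniformly $O(b_n)$. (For the second, move the censored observations to $+\infty$.) In particular, $1-H_n(x_1)$ is eventually bounded away from zero, and $x_1<T_{(n)}$.

As $F$ is continuous, an uncensored observation is almost surely tied with no other observation. For uncensored $X_i\le x_1$, put $R_i=n(1-H_n(X_i))$. By (1.2), these points are the only jumps of $\widehat F_n$ up to $x_1$, and

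$$
1-\widehat F_n(X_i-)=(1+R_i^{-1})\big(1-\widehat F_n(X_i)\big).\tag{2.9}
$$

Take logarithms and sum, using $R_i^{-1}=O(1/n)$. Uniformly in $x\le x_1$,

$$
\begin{aligned}
-\log(1-\widehat F_n(x))&=\int_{(-\infty,x]}\frac{dH_n^u}{1-H_n}+O(1/n)\\
&=\int_{(-\infty,x]}\frac{dH^u}{1-H}+O(b_n)=-\log(1-F(x))+O(b_n).
\end{aligned}
$$

In the middle equality we first replace $H_n$ by $H$. We then replace $H_n^u$ by $H^u$, integrating by parts against the bounded monotone function $1/(1-H)$. This proves (2.8).

By (2.9), the jump at an uncensored $X_i\in(x_0,x_1]$ is

$$
\frac{1-\widehat F_n(X_i)}{n(1-H_n(X_i))}=(1+O(b_n))\frac{1-F(X_i)}{n(1-H(X_i))}=(1+O(b_n))\frac{W_i}{n}.\qquad\square
$$

PROOF OF THEOREM 2.2. Fix an outcome for which the conclusions of both lemmas hold. The rest of the argument is deterministic.

Let $t\in J$ and $|u-t|\le h$. Summing the jumps of $\widehat F_n$ between $Q(t)$ and $Q(u)$ gives

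$$
\widehat F_n(Q(u))-\widehat F_n(Q(t))=(1+O(b_n))\Big(u-t+\frac{M_n(u)-M_n(t)}n\Big).
$$

By (2.3), the last fraction is $O(ha_n)$. Therefore

$$
D_n(u)-D_n(t)=\frac{M_n(u)-M_n(t)}n+O(hb_n).\tag{2.10}
$$

By (2.8), all the intervals $[t-h,t+h]$, $t\in J$, eventually lie inside $(\widehat F_n(x_0),\widehat F_n(x_1))$. For $y$ in that range,

$$
\widehat F_n^{-1}(y)=x_0+\int_{x_0}^{x_1}1\{\widehat F_n(x)<y\}\,dx.
$$

Insert this in (1.3), use Fubini's theorem, and substitute $x=Q(u)$:

$$
\widehat q_n^{\,*}(t)=\frac1h\int_{x_0}^{x_1}K\Big(\frac{\widehat F_n(x)-t}h\Big)dx=\frac1h\int_{J_\varepsilon}K\Big(\frac{u-t+D_n(u)}h\Big)q(u)\,du.\tag{2.11}
$$

Integration by parts in (1.5) gives $\bar q_n(t)=h^{-1}\int K((u-t)/h)\,q(u)\,du$, so

$$
\bar q_n(t)=\int K(s)q(t+hs)\,ds,\qquad\bar q_n'(t)=-\frac1h\int K'(s)q(t+hs)\,ds.\tag{2.12}
$$

Since $\sup_{J_\varepsilon}|D_n|=O(b_n)=o(h)$, only $|u-t|\le2h$ contributes to (2.11). As in Xiang (1994), we expand $K$ to first order. Because $K'$ is Lipschitz,

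$$
\widehat q_n^{\,*}(t)-\bar q_n(t)=\frac1h\int K'(s)D_n(t+hs)\,q(t+hs)\,ds+O(b_n^2/h^2).\tag{2.13}
$$

The remainder is $o(a_n)$ by (1.11). Adding $D_n(t)\bar q_n'(t)$, we obtain

$$
\begin{aligned}
\widehat q_n^{\,*}(t)-\bar q_n(t)+D_n(t)\bar q_n'(t)
&=\frac1h\int K'(s)\{D_n(t+hs)-D_n(t)\}\,q(t+hs)\,ds+o(a_n)\\
&=\frac{q(t)}{nh}\int K'(s)\{M_n(t+hs)-M_n(t)\}\,ds+o(a_n)\\
&=-a_n\,\frac{\kappa\,q(t)}{\sqrt{w(t)}}\,\frac{Z_n(g_{n,t})}{r_n}+o(a_n).
\end{aligned}
$$

The second equality uses (2.10) with $b_n=o(a_n)$, and then (2.3) with $q(t+hs)-q(t)=o(1)$. The third is (2.2). Now (2.4) gives (2.7) for $\widehat q_n^{\,*}$.

We turn to $\widehat q_n$. With $p_n(y)=\widehat F_n(\widehat F_n^{-1}(y))$, the quantile transformation in (1.4) gives

$$
\widehat q_n(t)-\widehat q_n^{\,*}(t)=-\frac1{h^2}\int_0^1\widehat F_n^{-1}(y)\Big\{K'\Big(\frac{p_n(y)-t}h\Big)-K'\Big(\frac{y-t}h\Big)\Big\}dy.
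$$

If $y\le\widehat F_n(x_0)$, then $y\le p_n(y)\le\widehat F_n(x_0)<t-h$. If $y>\widehat F_n(x_1)$, then $p_n(y)\ge y>t+h$. In both cases the integrand vanishes.

For the remaining $y$ we have $\widehat F_n^{-1}(y)\in(x_0,x_1]$, and $0\le p_n(y)-y=O(1/n)$ by Lemma 2.3. The integrand is then $O(1/(nh))$, and it vanishes unless $|y-t|\le2h$. Hence $\widehat q_n-\widehat q_n^{\,*}=O(1/(nh^2))=o(a_n)$, which completes the proof of (i).

For (ii), note that (2.8) gives

$$
a_n^{-1}\sup_{t\in J}|D_n(t)\bar q_n'(t)|\le\rho_n\sqrt n\,\sup_{t\in J}|D_n(t)|=O\big(\rho_n\sqrt{\log\log n}\big).\tag{2.14}
$$

Under the stated condition the extra term can thus be deleted from (2.7). Finally, since $\int K'=0$, we may replace $q(t+hs)$ by $q(t+hs)-q(t)$ in the formula for $\bar q_n'$ in (2.12). If $q$ is Lipschitz of order $\frac12$, this gives $\bar q_n'=O(h^{-1/2})$. Then $\rho_n=O(L^{-1/2})$, and the condition follows from (1.9). $\square$

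REMARK. The extra term has a simple meaning. The estimator uses the observations near $\widehat F_n^{-1}(t)$, whose true quantile level is about $t-D_n(t)$. The corrected centering is the first-order expansion of $\bar q_n$ at that level.

In Xiang (1994) the term is lost in display (2.17), where $Q'(v)$ is replaced by $Q'(t)$ in an integral corresponding to (2.13). Continuity of $q$ justifies that replacement only after $D_n(t)$ has been subtracted. The application to bandwidth selection in that paper assumes that $q$ has at least two continuous derivatives, so part (ii) supplies the law used there.

## 3. The need for a further condition

We first show that (1.6) does not follow from the original hypotheses, and that the order $\frac12$ in Theorem 2.2(ii) cannot be lowered.

**THEOREM 3.1.** *Fix $0<\alpha<\frac12$. Let $Y_i\equiv2$, $J=[\frac14,\frac34]$ and $\varepsilon=\frac18$, and let $X_i$ have quantile function*

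$$
Q(t)=t+\frac{(t-\frac12)_+^{1+\alpha}}{1+\alpha},\qquad0<t<1.
$$

*Take any kernel satisfying (1.8) with $\int K=1$, and any bandwidths satisfying (1.9) and (1.10), for example $h_n=n^{-1/5}$. Then, for both estimators, the normalized supremum in (1.6) tends to infinity in probability.*

Here $q(t)=1+(t-\frac12)_+^\alpha$ lies between 1 and 2 and is Lipschitz of order $\alpha$, while $G=0$ on the support of $F$. So $F$ and $G$ satisfy every hypothesis of Xiang's theorem.

PROOF. No observation is censored, so $w=1$ and $\widehat F_n$ is the empirical distribution function. Fix $y>1$ and put $t_n=\frac12+yh$. Differentiating the first formula in (2.12) gives

$$
\bar q_n'(t_n)=Ah^{\alpha-1},\qquad A=\alpha\int_{-1}^1K(s)(y+s)^{\alpha-1}ds.
$$

As $y\to\infty$, $y^{1-\alpha}A\to\alpha$. We may therefore choose $y$ so that $A>0$.

The variable $n\widehat F_n(Q(t_n))$ is binomial with parameters $n$ and $t_n\to\frac12$. Hence $\sqrt nD_n(t_n)$ converges in distribution to $N(0,\frac14)$. Since $\alpha<\frac12$,

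$$
\frac{|D_n(t_n)\bar q_n'(t_n)|}{a_n}=A\,\sqrt n\,|D_n(t_n)|\,\frac{h^{\alpha-1/2}}{\sqrt{\log h^{-1}}}\to\infty\quad\text{in probability}.
$$

By Theorem 2.2(i), $\widetilde q_n(t_n)-\bar q_n(t_n)=-D_n(t_n)\bar q_n'(t_n)+O(a_n)$ almost surely, and the assertion follows. $\square$

The same reasoning gives a necessary condition in general. For this purpose only, we quote the weak convergence theorem for the Kaplan–Meier estimator [Breslow and Crowley (1974); Gill (1980) for arbitrary $G$]. If $F$ is continuous and $H(x_1)<1$, then $\sqrt n(\widehat F_n-F)$ converges weakly on $[x_0,x_1]$ to a centered Gaussian process with continuous paths and variance

$$
(1-F(x))^2\int_{-\infty}^x\frac{dF}{(1-F)^2(1-G)}.
$$

This variance is positive on $[x_0,x_1]$.

**THEOREM 3.2.** *Under the assumptions of Theorem 2.2(i), and for either estimator, (1.6) holds in probability if and only if $\rho_n\to0$. In particular, $\rho_n\to0$ is necessary for (1.6) to hold almost surely.*

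PROOF. The sequence $\sqrt n\sup_J|D_n|$ is bounded in probability. Sufficiency therefore follows from (2.7) and the inequality in (2.14).

Conversely, suppose that (1.6) holds in probability. By (2.7), there is a constant $C$ with

$$
P\Big(\sup_J|D_n\bar q_n'|>Ca_n\Big)\to0.
$$

Suppose that $\rho_n\ge\eta>0$ along a subsequence. Let $t_n$ maximize $|\bar q_n'|$ on $J$, and pass to a further subsequence along which $t_n$ converges. Then $P(\sqrt n|D_n(t_n)|>C/\eta)\to0$. This is impossible, because $\sqrt nD_n(t_n)$ has a nondegenerate normal limit. $\square$

The sufficient condition of Theorem 2.2(ii) and this necessary condition differ by the factor $\sqrt{\log\log n}$. Between them, (2.7) holds almost surely and (1.6) holds in probability. We do not determine when (1.6) holds almost surely in that range.
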